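# Stable Stationary Patterns Are Determined by Their Silent Neurons in Symmetric Integrate-and-Fire Fields with Threshold-Linear Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-threshold integrate-and-fire networks contain two nonlinearities that could stop a growing activity pattern: the firing threshold and the voltage reset after a spike. Here, we ask whether the reset can do this alone, with the whole network still firing. We consider ring networks with threshold-linear intensity, any even spatial kernel, and any nonnegative temporal kernel. Among equilibria that meet threshold only on a null set, we prove that a spectrally stable equilibrium is determined by its set of silent neurons. In particular, every nonconstant equilibrium without silent neurons has a positive eigenvalue. This holds for the neural field approximation and for the population density equations, where it rests on a new inequality for the exact firing rate. For the neural field, we characterize the smooth, increasing, unbounded intensities with this property. The only threshold power law among them is the linear one. With delayed pulse coupling, we also show that the neural field has no stable supra-threshold homogeneous oscillation on or beyond its Hopf curve, and that all its primary Hopf and Turing–Hopf points have subcritical cubic coefficients.

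**MSC codes.** 92B20, 92C20, 35B36, 34K13, 33B20

## 1 Introduction

Bumps of neural activity are standard models for feature selectivity and short-term memory, and they are usually studied with neural field equations [2, 4]. A linear instability of the uniform state starts such a pattern, and a nonlinearity must then stop its growth. Which nonlinearity does so has an observable consequence. If it is the firing threshold, part of the network falls silent. If it is a smooth saturation of the firing rate, the pattern can be a gentle modulation of activity that is positive everywhere.

Soft-threshold leaky integrate-and-fire (sLIF) neurons appear to allow both mechanisms. Their reset adds a rate-dependent leak to the mean-field equation, and this leak is enough to prevent runaway excitation [18]. Forbes, Grossman, Avery, Goh, and Ocker [9] placed these neurons on a ring with delayed cosine coupling and mapped the resulting patterns. In their numerical continuations, the Turing and Hopf branches gain stability only after the voltage has dipped below threshold. This could be a feature of the branches they followed, of the cosine kernel, or of the mean-field approximation.

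Here, we ask whether **the reset can hold a pattern without silencing any neurons**. For stationary patterns with threshold-linear intensity and even coupling, it cannot, and the silent neurons in fact determine the rest of a stable pattern. Stability is spectral throughout, and the intensity is threshold-linear except in (iii).

(Sections 3.1–3.3) *Stationary patterns*, for even spatial kernels, nonnegative temporal kernels, and equilibria meeting threshold only on a null set:

- (i) Two stable equilibria of the neural field with the same silent set are equal. A stable equilibrium without silent neurons is homogeneous.
- (ii) The same is true of the population density equations, which involve no moment closure.
- (iii) In the neural field with a general intensity, (i) holds for all kernels exactly when the inverse of the input–rate curve has nonpositive third derivative.

(Sections 3.4–3.5) *Oscillations and waves*, for the neural field with delayed pulse coupling:

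- (iv) On and beyond the Hopf curve, every homogeneous oscillation that stays above threshold is unstable, whatever its amplitude.
- (v) For every even kernel, the cubic coefficients for bulk oscillations, traveling waves, and standing waves at a primary instability are subcritical.

The closest earlier results concern other models. Stable supports are central to the theory of symmetric threshold-linear rate networks [7, 11], where the equations on a fixed support are linear. Here they are nonlinear, and one support can carry many equilibria. Laugesen and Pugh [16] proved that positive periodic steady states of thin-film equations are unstable under the analogue of the condition in (iii), by testing with derivatives of the steady state. We instead compare two equilibria, which allows arbitrary silent sets. Turing instabilities of renewal neurons were located by linear analysis in [8]. Roxin and Montbrió [19] derived amplitude equations for delayed rate models with general even kernels, and found supercritical fast oscillations for realistic transfer functions.

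## 2 The model

Neurons are located on the ring $\mathbb T=\mathbb R/2\pi\mathbb Z$. If $r(x,t)$ is the firing rate, the input at $x$ is

$$I(x,t)=E+\int_{[0,\infty)}\int_{\mathbb T}J(x-y)\,r(y,t-s)\,dy\,h(ds).\tag{2.1}$$

The spatial kernel $J\in L^1(\mathbb T)$ is real and even, with Fourier coefficients $\hat J_k=\int e^{-ikx}J(x)\,dx$. It may change sign. The temporal kernel $h$ is a probability measure with Laplace transform $\hat h$. This includes the delayed pulse, exponential, and alpha kernels of [9].

Between spikes, a neuron's voltage obeys $\dot v=I-v$. The neuron spikes with intensity $f(v)$ and is then reset to $0$. Except in Section 3.3, we take $f(v)=\lfloor v-1\rfloor_+$.

### 2.1 Mean-field theories

The *neural field* of [9, 18] neglects voltage fluctuations:

$$\partial_tv=-v+I-f(v)v,\qquad r=f(v).\tag{2.2}$$

The *population density equations* retain them, setting $r=\mathbb E f(v)$ for the random voltage just described. Where neurons fire, they take the renewal form [10]

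$$\int_{-\infty}^t r(x,t')\exp\Big(-\int_{t'}^tf\big(V(x,s,t')\big)ds\Big)dt'=1,\qquad V(x,t,t')=\int_{t'}^te^{s-t}I(x,s)\,ds.\tag{2.3}$$

Here $t'$ is the time of the last spike. Where the input stays below $1$, the rate is zero. We take (2.2) and (2.3) as our models and do not study convergence of finite networks.

## 3 Results

### 3.1 Equilibria and the eigenvalue problem

In either theory, an equilibrium is a bounded solution of $r=\Phi(I)$, $I=E+J*r$. The input–rate curve $\Phi$ vanishes for $I\le1$ and increases smoothly from $(1,\infty)$ onto $(0,\infty)$. We denote its inverse there by $g$. For the neural field,

$$g(r)=(1+r)f^{-1}(r),\tag{3.1}$$

which equals $(1+r)^2$ for threshold-linear $f$. For the population density equations, with $\varepsilon=I-1$, the mean interspike interval is [18, Eq. (17)]

$$\frac1{\Phi}=\ln\Big(1+\frac1\varepsilon\Big)+R(\varepsilon),\qquad R(\varepsilon)=\int_0^\infty e^{-\varepsilon(t-1+e^{-t})}dt=e^\varepsilon\varepsilon^{-\varepsilon}\gamma(\varepsilon,\varepsilon),\tag{3.2}$$

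where $\gamma$ is the lower incomplete gamma function.

The *active set* is $\Omega=\{I>1\}$, and its complement is the *silent set*. We identify sets that differ by a null set. An equilibrium is *fully active* if its silent set is null. It is *regular* if $\{I=1\}$ is null, so that the linearization is defined despite the corner of $f$.

At a regular equilibrium, a rate perturbation $e^{\lambda t}\rho(x)$ vanishes off $\Omega$ and satisfies

$$\rho=\hat h(\lambda)\,\chi(\lambda,I(x))\,(J*\rho)\quad\text{on }\Omega,\tag{3.3}$$

where $\chi$ is the linear response of an uncoupled population. For $I>1$ and $\lambda\ge0$, both theories have these properties:

$$0<\chi\le1,\qquad\chi\text{ is continuous in }\lambda,\qquad\chi(0,I)=\frac1{g'(r)},\qquad\lim_{\lambda\to\infty}\chi=0.\tag{3.4}$$

For (2.2), they follow from $\chi=f'(v)/(\lambda+1+f(v)+vf'(v))$. For (2.3), see Appendix 5.1.

We call a regular equilibrium *weakly stable* if (3.3) has no nonzero solution in $L^2(\Omega)$ for any real $\lambda>0$. Spectral stability implies weak stability.

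**Lemma 1.** *Let $r$ be a weakly stable equilibrium with $g'(r)$ bounded on $\Omega$. For all real $\phi\in L^2(\Omega)$, extended by zero,*

$$Q_r(\phi):=\int_\Omega g'(r)\phi^2\,dx-\langle\phi,J*\phi\rangle\ge0.$$

*Proof.* Convolution with $J$, restricted to $\Omega$, is a compact self-adjoint operator $\mathcal J$ on $L^2(\Omega)$. So is $K_\lambda=\hat h(\lambda)\chi^{1/2}\mathcal J\chi^{1/2}$. By (3.4), multiplication by $\chi^{1/2}$ is strongly continuous in $\lambda$ and tends strongly to zero. Since $\mathcal J$ is compact, $K_\lambda$ is norm continuous and $\|K_\lambda\|\to0$.

If $Q_r(\phi)<0$, testing with $g'(r)^{1/2}\phi$ shows that the top of the spectrum of $K_0$ exceeds $1$. Hence $K_\lambda\psi=\psi$ for some $\lambda>0$ and $\psi\ne0$. Then $\rho=\chi^{1/2}\psi$ solves (3.3). ∎

### 3.2 Spatial patterns

**Theorem 2.** *Let $f(v)=\lfloor v-1\rfloor_+$, let $J\in L^1(\mathbb T)$ be even, and let $h$ be a probability measure. The following hold both for the neural field (2.2) and for the population density equations (2.3).*

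1. *Two regular, weakly stable equilibria with the same silent set are equal.*
2. *Such an equilibrium is invariant under every rotation or reflection that preserves its silent set.*
3. *Every nonconstant, fully active equilibrium has a real eigenvalue $\lambda>0$.*

The proof needs $g'$ to be concave and strictly increasing. For the neural field, $g'=2(1+r)$ is only just concave. There is thus no obvious reason for concavity to survive the fluctuations that (2.2) neglects. The next proposition, proved in Appendix 5.2, shows that it does.

**Proposition 3.** *The exact rate (3.2) satisfies $\Phi'\Phi'''>3(\Phi'')^2$ for all $I>1$.*

Since $g'''=(3\Phi''^2-\Phi'\Phi''')/\Phi'^5$, this says that $g'$ is strictly concave. A positive, strictly concave function on $(0,\infty)$ is strictly increasing.

*Proof of Theorem 2.* Let $r_1,r_2$ be weakly stable with active set $\Omega$, and put $d=r_1-r_2$. Then $d=0$ off $\Omega$, and $J*d=g(r_1)-g(r_2)$ on $\Omega$. Therefore

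$$Q_{r_1}(d)+Q_{r_2}(d)=\int_\Omega\Big[g'(r_1)+g'(r_2)-2\int_0^1g'(r_2+sd)\,ds\Big]d^2\,dx\le0,$$

because a concave function lies above its chords.

Since $g'$ is increasing, each $g'(r_i)$ is bounded, and both forms are nonnegative by Lemma 1. Both therefore vanish at $d$. A vector at which a nonnegative form vanishes lies in its kernel, so

$$g'(r_1)\,d=J*d=g'(r_2)\,d\quad\text{on }\Omega.$$

Strict monotonicity of $g'$ gives $d=0$. This proves part 1.

A rotated or reflected weakly stable equilibrium is again one, so part 2 follows. A null silent set is preserved by all rotations, which gives part 3. ∎

For example, a stable bump whose active set is a single arc is symmetric about the midpoint of that arc. Part 3 covers all fully active patterns, including any on secondary or isolated branches.

**Remark.** Part 1 uses only that the coupling is compact and self-adjoint. It also holds for position-dependent $E$, for finitely many symmetrically coupled populations, and on tori and spheres. Part 3 then holds whenever the symmetries of the network act transitively.

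### 3.3 Other intensity functions

Call an intensity *admissible* if it is continuous and unbounded, vanishes for $v\le1$, and is smooth with $f'>0$ for $v>1$.

**Theorem 4.** *Consider the neural field (2.2) with an admissible intensity, and define $g$ by (3.1).*

1. *If $g'''\le0$ on $(0,\infty)$, the conclusions of Theorem 2 hold for all even $J$ and all $h$.*
2. *Otherwise, there are $E$ and an even trigonometric polynomial $J$ for which the undelayed field has a nonconstant, fully active equilibrium that is spectrally stable. Its spectrum lies in $\operatorname{Re}\lambda<0$, apart from the simple zero eigenvalue due to rotation.*

*Among the intensities $\lfloor v-1\rfloor_+^p$ with $p>0$, the first case occurs only for $p=1$.*

*Proof.* Since $g(r)/r\to\infty$, the derivative $g'$ is unbounded at infinity. If it is concave, it is therefore strictly increasing, and the proof of Theorem 2 applies.

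Now write $g_j=g^{(j)}(r_0)$ and suppose $g_3>0$. Fix $K>3g_2^2/g_3$ and set

$$\hat J_0=\hat J_{\pm2}=g_1-K,\qquad\hat J_{\pm1}=g_1+\nu,\qquad E=g(r_0)-\hat J_0r_0,$$

with all other coefficients zero. Above threshold, the undelayed field is $\partial_tr=f'(v)\,(E+J*r-g(r))$. At $r=r_0$, the modes $\cos x$ and $\sin x$ have eigenvalue $f'\nu$. The remaining spectrum is $\{-f'K,-f'g_1\}$.

On even continuous functions, a simple eigenvalue thus crosses zero at $\nu=0$. Matching Fourier modes on the bifurcating branch gives

$$r=r_0+2s\cos x-\frac{g_2s^2}K(1+\cos2x)+O(s^3),\qquad\nu=\frac12\Big(g_3-\frac{3g_2^2}K\Big)s^2+O(s^3).$$

By exchange of stability [6], the critical even eigenvalue has the sign of $-s\nu'(s)$, which is negative for small $s\neq0$. The critical odd eigenvalue is zero, with eigenfunction $\partial_xr$. The rest of the spectrum stays in the left half-plane.

Finally, for a power law with $m=1/p$,

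$$g'''(r)=m(m-1)r^{m-3}\big[m-2+(m+1)r\big].$$

This is positive for small $r$ if $m<1$, and for large $r$ if $m>1$. ∎

### 3.4 Delay-induced oscillations

We return to the neural field with threshold-linear intensity and take $h=\delta_D$ with $D>0$. Above threshold,

$$\partial_tv=E-\hat J_0-v^2+J*v(\cdot,t-D).\tag{3.5}$$

Let $v_+$ be the larger root of $v^2-\hat J_0v=E-\hat J_0$, and assume $v_+>1$. Mode $j$ has characteristic function $\Delta_j(\lambda)=\lambda+2v_+-\hat J_je^{-\lambda D}$.

For $a>0$, define $\omega\in(\pi/(2D),\pi/D)$ and $b_H(a)$ by

$$a=-\omega\cot\omega D,\qquad b_H(a)=\sqrt{a^2+\omega^2}.\tag{3.6}$$

Then $i\omega+a+b_H(a)e^{-i\omega D}=0$, and $b_H$ is continuous and strictly increasing. All roots of $\Delta_j$ have negative real part exactly when $-b_H(2v_+)<\hat J_j<2v_+$ [12]. The Hopf curve of [9] is $\hat J_0=-b_H(2v_+)$.

To saturate this instability, an oscillation would have to damp perturbations through its time-dependent leak $2v(t)$. The next lemma, proved in Appendix 5.3, shows that modulating the leak cannot make up for too small a mean.

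**Lemma 5.** *Let $p$ be continuous and periodic with mean $a>0$, and let $b>b_H(a)$. Then $\dot w=-p(t)w-b\,w(t-D)$ has a Floquet multiplier of modulus greater than $1$.*

**Theorem 6.** *In the neural field with threshold-linear intensity and delayed pulse coupling, suppose $\hat J_0\le-b_H(2v_+)$. Then every nonconstant, homogeneous periodic solution with $v(t)>1$ for all $t$ has a Floquet multiplier of modulus greater than $1$.*

*Proof.* Put $b=-\hat J_0$, and let a bar denote the mean over a period. Averaging (3.5) gives

$$\bar v^2+b\bar v<\overline{v^2}+b\bar v=E+b=v_+^2+bv_+.$$

Thus $\bar v<v_+$, and $b\ge b_H(2v_+)>b_H(2\bar v)$. Homogeneous perturbations satisfy the equation of Lemma 5 with $p=2v$. ∎

### 3.5 Spatiotemporal instabilities

A *primary* oscillatory instability has $\hat J_{\pm k}=-b_H(2v_+)$, with all other modes stable. Take $\omega$ from (3.6) with $a=2v_+$. For $k\ne0$, write $v-v_+=z_1e^{i(\omega t+kx)}+z_2e^{i(\omega t-kx)}+\text{c.c.}$ to leading order. At onset, the cubic amplitude equation is $\dot z_1=z_1(c_1|z_1|^2+c_2|z_2|^2)$, and symmetrically for $z_2$, where

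$$c_1=\frac2{\Delta_k'(i\omega)}\Big[\frac2{\Delta_0(0)}+\frac1{\Delta_{2k}(2i\omega)}\Big],\qquad c_2=\frac4{\Delta_k'(i\omega)}\Big[\frac1{\Delta_0(0)}+\frac1{\Delta_{2k}(0)}+\frac1{\Delta_0(2i\omega)}\Big].\tag{3.7}$$

For $k=0$ there is one amplitude, with coefficient $c_1$.

**Proposition 7.** *For every even $J$ and every $D>0$, at any primary oscillatory instability of (3.5), $\operatorname{Re}c_1>0$ and $\operatorname{Re}c_2>0$.*

The proof is in Appendix 5.4. Bulk oscillations and traveling waves are governed by $\operatorname{Re}c_1$, and standing waves by $\operatorname{Re}(c_1+c_2)$. All three coefficients have the subcritical sign.

## 4 Discussion

The reset keeps firing rates bounded, but with threshold-linear intensity and even coupling it cannot stabilize a stationary pattern by itself. This explains the numerical observation of [9] and extends it to all even kernels and to the population density equations. The neural field satisfies the sharp condition $g'''\le0$ with equality, while the exact rate satisfies it strictly.

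In symmetric threshold-linear rate networks with uniform input, one stable support cannot contain another [7]. The coexistence of patterned and high-activity states found in [9] indicates that the reset destroys that property. Theorem 2 shows that uniqueness on each support survives.

Our time-dependent results are less complete. They concern only the neural field with pulse coupling. We have not excluded a stable supra-threshold oscillation on the stable side of the Hopf curve, or stable supra-threshold waves of large amplitude. Kernels that are not even also remain open, as does nonlinear instability for (2.3).

## 5 Appendix

### 5.1 Linear response of the population density

Fix $I>1$. A neuron of age $a$ has voltage $I(1-e^{-a})$, which crosses threshold at $a_0=\ln(I/(I-1))$. Let $S(a)$ be its probability of surviving to age $a$ without a spike, so that $r\int_0^\infty S=1$.

An input perturbation $e^{\lambda t}$ changes the voltage at age $s$ by $e^{\lambda t}(1-e^{-(1+\lambda)s})/(1+\lambda)$. Linearizing (2.3) gives

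$$\chi\int_0^\infty e^{-\lambda a}S(a)\,da=r\int_{a_0}^\infty\frac{1-e^{-(1+\lambda)s}}{1+\lambda}\int_0^\infty e^{-\lambda a}S(s+a)\,da\,ds.$$

Hence $\chi$ is positive and continuous for $\lambda\geq0$. At $\lambda=0$, the identity is the $I$-derivative of $r\int S=1$, so $\chi=\Phi'$. The hazard is nondecreasing in age, so $S(s+a)\le S(s)S(a)$. It follows that $\chi\le1/(1+\lambda)$, which completes (3.4).

### 5.2 The firing rate inequality

We prove Proposition 3 using one representation of $R$ for weak drive and another for strong drive. In each case, monotonicity reduces the claim to finitely many values of elementary functions.

#### 5.2.1 Weak drive: $0<\varepsilon\le1$

In (3.2), substitute $s=t-1+e^{-t}$. Then $Y=e^{-t}$ satisfies $Ye^{-Y}=e^{-1-s}$, and the tree function series [5] gives

$$\frac{dt}{ds}=\frac1{1-Y}=\sum_{n\ge0}w_ne^{-ns},\qquad w_n=\frac{n^ne^{-n}}{n!},\quad w_0=1.$$

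Therefore $1/\Phi=\int(\varepsilon+q)^{-1}\mu(dq)$, where $\mu$ is Lebesgue measure on $[0,1]$ plus $\sum_{n\ge0}w_n\delta_n$. Put $X=\varepsilon/(\varepsilon+q)$ and $M_j=\int X^jd\mu$. Differentiation gives

$$\Phi'\Phi'''-3\Phi''^2=\frac6{\varepsilon^2M_1^6}\Big[M_1^2(M_2M_4-M_3^2)-(M_1M_3-M_2^2)^2\Big].$$

Both differences in parentheses are nonnegative by Cauchy–Schwarz. Set

$$M=M_2,\quad A=\int X(1-X)\,d\mu,\quad B=\int X^2(1-X)\,d\mu,\quad C=\int X^2(1-X)^2d\mu.$$

Then $M_2M_4-M_3^2=CM-B^2$ and $M_3-M_2^2/M_1=AM/(A+M)-B$. The claim becomes

$$\Big(\sqrt{CM-B^2}+B\Big)\Big(\frac1A+\frac1M\Big)>1.\tag{5.1}$$

*Series expansions.* Let $u=\varepsilon/(1+\varepsilon)\le\frac12$. At the atom $n\ge1$, with $\xi=1-1/n$, we have $X=u/(n(1-\xi u))$ and $1-X=(1-u)/(1-\xi u)$. The sequences

$$d_j=\sum_{n\ge1}\frac{w_n}n\xi^j,\qquad e_j=d_j-d_{j+1}=\sum_{n\ge1}\frac{w_n}{n^2}\xi^j$$

are positive and decreasing. Compare $\varepsilon R=1+\sum_jd_ju^{j+1}$ with the standard incomplete gamma series $\varepsilon R=\sum_{m\ge0}\prod_{n=1}^m\varepsilon/(\varepsilon+n)$. This gives

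$$(d_0,d_1,d_2,d_3)=\big(1,\tfrac12,\tfrac5{12},\tfrac{13}{36}\big),\qquad(e_0,e_1,e_2)=\big(\tfrac12,\tfrac1{12},\tfrac1{18}\big).$$

Including the Lebesgue part and the atom at zero,

$$\begin{aligned}
A&=\varepsilon\ln\tfrac1u-u+u(1-u)\textstyle\sum_j(j+1)d_ju^j,\\
M&=1+u+u^2\textstyle\sum_j(j+1)e_ju^j,\\
B&=u(1-u)\big[\tfrac12+u\textstyle\sum_j\binom{j+2}2e_ju^j\big],\\
C&=u(1-u)^2\big[\tfrac13+u\textstyle\sum_j\binom{j+3}3e_ju^j\big].
\end{aligned}$$

*Bounds.* Using $d_j\le d_3$ for $j\ge3$ and $e_j\le e_2$ for $j\ge2$,

$$A\le\varepsilon\big(\ln\tfrac1u+\tfrac{u^2}4-\tfrac{u^3}{18}+\tfrac{u^4}6\big)\le\varepsilon\big(\ln\tfrac1u+0.27u^2\big),\qquad M\le1+u+0.7u^2.$$

Truncating the series gives

$$\begin{aligned}
M&\ge M_-:=1+u+\tfrac12u^2+\tfrac16u^3,\\
B&\ge\tfrac u2(1-u)\big(1+u+\tfrac12u^2+\tfrac23u^3\big)\ge B_-:=\tfrac u2\big(1-\tfrac23u^2\big),\\
C&\ge C_-:=\tfrac u3(1-u)^2\big(1+\tfrac32u+u^2+\tfrac53u^3\big).
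\end{aligned}$$

Cauchy–Schwarz on $\{q>0\}$ and $M<2$ give $B^2\le C(M-1)\le CM/2$. In this range, $\sqrt{CM-B^2}+B$ is increasing in $B$. We may therefore lower first $B$, and then $C$ and $M$, in the first factor of (5.1). Expanding, and dropping three positive terms of degrees six to eight,

$$\frac{C_-M_--B_-^2}u\ge\frac13-\frac u{12}-\frac{u^2}3+\frac{u^3}{36}(13-21u-7u^2).$$

The last term is positive for $u\le\frac12$. With $z=\sqrt u$, the left side of (5.1) is thus at least $k(k_A+k_M)$, where

$$k=\sqrt{\frac13-\frac{z^2}{12}-\frac{z^4}3}+\frac z2-\frac{z^5}3,\qquad k_A=\frac{1-z^2}{z\,(2\ln\frac1z+0.27z^4)},\qquad k_M=\frac z{1+z^2+0.7z^4}.$$

The function $k$ is concave and $1/k_M$ is convex. Also, $k_A$ is decreasing, since $1/k_A=\tau/\sinh\tau+0.27z^5/(1-z^2)$ with $\tau=\ln(1/z)$. On any interval, each of the three is therefore smallest at an endpoint. The following entries are lower bounds.

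| $z$ | 0 | 0.14 | 0.20 | 0.26 | 0.34 | 0.46 | 0.62 | $2^{-1/2}$ |
|---|---|---|---|---|---|---|---|---|
| $k$ | .577 | .645 | .673 | .700 | .733 | .771 | .781 | .751 |
| $k_A$ | $\infty$ | 1.780 | 1.490 | 1.330 | 1.203 | 1.095 | .996 | .929 |
| $k_M$ | 0 | .137 | .192 | .242 | .302 | .370 | .416 | .422 |

Taking the smaller entry of each row gives $k(k_A+k_M)>1.01$ on each of the seven intervals. This proves (5.1).

#### 5.2.2 Strong drive: $\varepsilon\ge1$

Put $y=\varepsilon^{-1/2}\in(0,1]$ and write $\Phi=1/(yP(y))$. Primes on $\Phi$ still refer to $\varepsilon$, and all other primes refer to $y$. With $Q=1/P$ and $d/d\varepsilon=-\frac12y^3\,d/dy$,

$$\Phi'\Phi'''-3\Phi''^2=\frac{y^9}{16}\big[-(Q-yQ')Q'''-3yQ''^2\big]=\frac{y^9}{16P^5}F,$$

where

$$F=6GP'\Big(\frac{P'^2}P+\kappa\Big)-3yP\kappa^2+P(2P-G)P''',\qquad G=P-yP',\quad\kappa=-P''.\tag{5.2}$$

We must show $F>0$. Split $P=P_1+P_2$, with $P_1=R/y$ and $P_2=\ln(1+y^2)/y$.

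*Bounds on $P_1$.* Ramanujan's function $\theta$ is given for real $\varepsilon>0$ by

$$R=\tfrac12e^\varepsilon\varepsilon^{-\varepsilon}\Gamma(\varepsilon)+\theta(\varepsilon)/\varepsilon.$$

Koumandos [15] proved that

$$\varepsilon\big(\theta(\varepsilon)-\tfrac13\big)=\frac4{135}\int_0^\infty(1-e^{-\varepsilon s})\,\nu(ds)$$

for a probability measure $\nu$; see also [3, Theorem 3.1 and (4.3)]. Combining this with Binet's second formula for $\ln\Gamma$, and writing $\alpha=\sqrt{\pi/2}$,

$$P_1=\alpha e^{\beta}+\frac y3+\frac4{135}\int y^3\big(1-e^{-s/y^2}\big)\nu(ds),\qquad\beta=2\int_0^\infty\frac{\arctan(ty^2)}{e^{2\pi t}-1}\,dt.$$

The second and third derivatives of $\arctan(ty^2)$ are

$$\frac{2t-6t^3y^4}{(1+t^2y^4)^2}\le2t,\qquad\frac{24t^5y^7-40t^3y^3}{(1+t^2y^4)^3}\ge-40t^3y^3.$$

The first and third moments of $1/(e^{2\pi t}-1)$ are $1/24$ and $1/240$. Hence $\beta'''\ge-y^3/3$ and $\frac1{12}\le\beta''\le\beta''(0)=\frac16$ on $[0,1]$. Since $\beta(0)=\beta'(0)=0$,

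$$\frac\alpha{12}\le(\alpha e^\beta)''\le\alpha e^{y^2/12}\Big(\frac16+\frac{y^2}{36}\Big)\le0.21+0.06y,\qquad(\alpha e^\beta)'''\ge-0.46y^3.$$

The linear upper bound follows from convexity.

With $Z=s/y^2$, the second and third derivatives of $y^3(1-e^{-Z})$ are

$$y\big[6-(6+6Z+4Z^2)e^{-Z}\big]\in[-0.1y,6y],\qquad6-(6+6Z+8Z^3)e^{-Z}\ge-6.1.$$

The minima occur at $Z=\frac12$ and $Z=(3+\sqrt6)/2$, respectively. Altogether, on $[0,1]$,

$$P_1(0)=\alpha,\quad P_1'(0)=\tfrac13,\quad0.1\le P_1''\le0.21+0.24y,\quad P_1'''\ge-0.19-0.46y^3.\tag{5.3}$$

*Bounds on $P_2$.* The values of $P_2$ and its derivatives, rounded to three decimals, are as follows.

| $y$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.72 | 1 |
|---|---|---|---|---|---|---|---|---|
| $P_2$ | 0 | .100 | .196 | .287 | .371 | .446 | .580 | .693 |
| $P_2'$ | 1 | .985 | .943 | .877 | .797 | .707 | .512 | .307 |
| $-P_2''$ | 0 | .293 | .550 | .743 | .861 | .910 | .841 | .614 |
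| $P_2'''$ | −3 | −2.805 | −2.278 | −1.561 | −.818 | −.174 | .667 | .841 |

Write $P_2=2\int_0^1\varphi(sy)\,ds$ with $\varphi(y)=y/(1+y^2)$. This shows that $P_2$ is increasing and concave on $[0,1]$. Moreover,

$$\varphi''''=\frac{24y(5-10y^2+y^4)}{(1+y^2)^5}$$

changes sign in $(0,1]$ only at $y=0.726\ldots$, so $P_2'''$ is increasing on $[0,0.72]$. On $[0.72,1]$ we have $\varphi'''\ge\varphi'''(1)=\frac32$. There $(y^4P_2''')'=2y^3\varphi'''\ge3y^3$, which gives $P_2'''\ge0.66$.

Consequently, $-P_2''$ first increases and then decreases. Its maximum lies in $[0.5,0.72]$ and is below $0.910+0.174\cdot0.22<0.95$. By (5.3), $\kappa\le0.85$.

*Conclusion.* On each interval $[y_0,y_1]$ between the tabulated points,

$$\begin{aligned}
P&\le P_2(y_1)+\alpha+\tfrac13y_1+0.105y_1^2+0.04y_1^3,\\
P'&\ge P_2'(y_1)+\tfrac13+0.1y_0,\\
\kappa&\ge\min\{-P_2''(y_0),-P_2''(y_1)\}-0.21-0.24y_1,\\
P'''&\ge\min\{P_2'''(y_0),0.66\}-0.19-0.46y_1^3.
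\end{aligned}$$

These give $P\le\bar P$, $P'\ge p$, $\kappa\ge\kappa_0$, and $P'''\ge-n$, with the following constants.

| $[y_0,y_1]$ | $\bar P$ | $p$ | $\kappa_0$ | $n$ | lower bound for $F$ |
|---|---|---|---|---|---|
| [0, 0.1] | 1.39 | 1.31 | −0.24 | 3.20 | 2.9 |
| [0.1, 0.2] | 1.53 | 1.28 | 0.03 | 3.00 | 2.2 |
| [0.2, 0.3] | 1.66 | 1.23 | 0.26 | 2.49 | 2.1 |
| [0.3, 0.4] | 1.78 | 1.15 | 0.43 | 1.79 | 2.3 |
| [0.4, 0.5] | 1.90 | 1.08 | 0.53 | 1.07 | 3.2 |
| [0.5, 0.72] | 2.15 | 0.89 | 0.45 | 0.54 | 0.9 |
| [0.72, 1] | 2.43 | 0.71 | 0.16 | 0 | 0.3 |

Since $G(0)=\alpha$ and $G'=y\kappa$, the column $\kappa_0$ gives $G\ge\alpha-0.0012>1.25$. Also, $2P-G=P+yP'>0$, and $p^2/\bar P+\kappa_0>0$ in every row. Thus (5.2) yields

$$F\ge7.5\,p\,(p^2/\bar P+\kappa)-3y_1\bar P\kappa^2-n\bar P(2\bar P-1.25).$$

The right side is concave in $\kappa$. Evaluating it at $\kappa_0$ and at $0.85$ gives the last column. Hence $F>0$, which completes the proof of Proposition 3. ∎

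### 5.3 Periodic modulation of the leak

We prove Lemma 5 by combining two known ideas. Mallet-Paret and Nussbaum [17] showed that delayed negative feedback preserves the positivity of $2\times2$ determinants of solutions, and used this to bound Floquet multipliers from below. Kingman [13] used Hölder's inequality to prove log-convexity of the spectral radius of positive matrices. We apply the second idea to all time shifts of $p$.

Since $b>b_H(a)$, there is $\sigma>0$ with $be^{-\sigma D}=b_H(a+\sigma)$. Take $\omega$ from (3.6) at $a+\sigma$. Then $0<\omega D<\pi$, and $e^{(\sigma+i\omega)t}$ solves the equation with $p$ replaced by $a$.

Let $T$ be the period of $p$, and put $p_\vartheta=p(\cdot+\vartheta)$ for $\vartheta\in[0,T]$. Let $w_\vartheta$ solve the equation with coefficient $p_\vartheta$ and history $e^{(\sigma+i\omega)t}$ on $[-D,0]$. On the strip $-D\le s\le t\le s+D$, define

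$$W_\vartheta(t,s)=\operatorname{Im}\big[w_\vartheta(t)\overline{w_\vartheta(s)}\big],\qquad W_*(t,s)=e^{\sigma(t+s)}\sin\omega(t-s)\ge0.$$

These agree for $t\le0$. For $t>0$, antisymmetry gives

$$\partial_tW_\vartheta(t,s)=-p_\vartheta(t)W_\vartheta(t,s)+b\,W_\vartheta(s,t-D).$$

With $s_+=\max(s,0)$, it follows that

$$W_\vartheta(t,s)=e^{-\int_{s_+}^tp_\vartheta}\,W_*(s_+,s)+b\int_{s_+}^te^{-\int_\tau^tp_\vartheta}\,W_\vartheta(s,\tau-D)\,d\tau.\tag{5.4}$$

The function $W_*$ satisfies the same identity with $a$ in place of $p_\vartheta$. Each point $(s,\tau-D)$ lies in the strip and has coordinate sum at most $t+s-D$. Induction on $t+s$, in steps of $D$, therefore gives $W_\vartheta\ge0$.

Let $\mathcal G[U]=\exp\big(T^{-1}\int_0^T\ln U_\vartheta\,d\vartheta\big)$, with $\ln0=-\infty$. This geometric mean is multiplicative. It is also superadditive over sums and integrals, as one sees by dividing each summand by the total and applying the arithmetic–geometric mean inequality. Since $\mathcal G[e^{-\int_\tau^tp_\vartheta}]=e^{-a(t-\tau)}$, the same induction in (5.4) gives

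$$\mathcal G[W_\vartheta(t,s)]\ge W_*(t,s).$$

Hence $\sup_\vartheta|w_\vartheta(t)w_\vartheta(t-D/2)|\ge ce^{2\sigma t}$ for some $c>0$. If all multipliers had modulus at most $1$, we would have $|w_\vartheta(t)|\le Ce^{\sigma t/2}$ uniformly in $\vartheta$. This is a contradiction. ∎

### 5.4 Signs of the cubic coefficients

We use the standard expansion for a Hopf bifurcation with $O(2)$ symmetry, as in [14, 19]. The only nonlinear term in the equation for $w=v-v_+$ is $-w^2$. The relevant second-order components of $w$, indexed by frequency and wave number, are

$$w_{0,0}=-\frac{2(|z_1|^2+|z_2|^2)}{\Delta_0(0)},\quad w_{2\omega,2k}=-\frac{z_1^2}{\Delta_{2k}(2i\omega)},\quad w_{2\omega,0}=-\frac{2z_1z_2}{\Delta_0(2i\omega)},\quad w_{0,2k}=-\frac{2z_1\bar z_2}{\Delta_{2k}(0)}.$$

The solvability condition

$$\Delta_k'(i\omega)\dot z_1=-2\big(z_1w_{0,0}+\bar z_1w_{2\omega,2k}+\bar z_2w_{2\omega,0}+z_2w_{0,2k}\big)$$

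then gives (3.7).

*Proof of Proposition 7.* Put $a=2v_+$, $b=b_H(a)$, and $\delta=\pi-\omega D\in(0,\pi/2)$. Then $a=b\cos\delta$ and $\omega=b\sin\delta$. Let $\phi$ be the argument of $\Delta_k'(i\omega)=1+D(a+i\omega)$. We have $\cot\phi=\cot\delta+1/(\pi-\delta)$, which decreases in $\delta$ to $2/\pi$. Thus $0<\phi<\min(\delta,\pi/3)$.

Every mode has $-b\le\hat J_j<a$, so $0<\Delta_j(0)\le a+b$. By (3.7), it suffices to prove, for every $j$, that

$$\frac{2\cos\phi}{a+b}+\operatorname{Re}\frac{e^{-i\phi}}{\Delta_j(2i\omega)}>0.\tag{5.5}$$

Direct substitution gives

$$e^{-2i\delta}\Delta_j(2i\omega)=a-\hat J_j+2b\sin^2\!\delta\;e^{-i\delta}=\frac{2b\sin^3\delta}{\sin\psi}\,e^{-i\psi}$$

for some $\psi\in(0,\delta)$. With $\Theta=\phi+2\delta$, inequality (5.5) becomes

$$L+2\sin\psi\cos(\Theta-\psi)>0,\qquad L=8\cos\phi\,\sin\delta\,(1-\cos\delta).$$

Both terms are positive if $\Theta\le\pi/2$. Otherwise $\delta>\pi/6$, and the second term is at least $\sin\Theta-1$. The bound $\phi<\min(\delta,\pi/3)$ then gives the following estimates.

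| $\delta$ | 30°–45° | 45°–60° | 60°–75° | 75°–90° |
|---|---|---|---|---|
| $L$ exceeds | 0.46 | 1.01 | 1.7 | 2.8 |
| $1-\sin\Theta$ is at most | 0.30 | 1 | 1.5 | 2 |

This proves (5.5). ∎
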